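# The Price of Revisits in Attacker Engagement Is Doubly Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who has detected an intruder may delay ejecting him in order to observe him in honeypots. Pawlick, Nguyen, Colbert and Zhu estimated the worst-case value of this option against an attacker who never returns to a system. We determine how much of that value survives when he may return. In our model each system is independently a honeypot with probability $q$, and the attacker follows a deterministic schedule that the defender knows. Assume that engagement is profitable on average. Without revisits, we prove that the earlier estimate is exact. With revisits, no policy secures a fixed fraction of it: as $q\to0$, the largest loss factor over all cost rates is $(1+o(1))\log_2\ln(1/q)$. The lower bound comes from an explicit route on which the time given to an old system decays as the inverse square of its age. The matching policy uses a cascade of random deadlines. For all $q\le1/2$ we also determine the worst-case value up to an absolute constant. Finally, when $1/q$ is an integer, a defender who foresees all system types has loss factor exactly $2/(1+q)$.

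## I. Introduction

An advanced persistent threat can remain inside a network long after it has been noticed. Removing it at once limits the damage, but it also ends the chance to learn the intruder's tools and aims. The defender must therefore decide when observation has stopped paying for itself.

### A. Honeynets and Attacker Engagement

Pawlick et al. [1] model this decision as a stopping problem. The attacker moves through honeypots and normal systems. The defender gains information in honeypots, up to a finite cap, and suffers damage in normal systems. For an attacker with a known constant dwell time, [1] derives the optimal policy. It then lets the attacker choose that time as a Stackelberg leader.

In normalized units, Corollary 1 of [1] estimates the worst-case value as

$$\min\{q,\varepsilon\}. \tag{1}$$

Here $q$ is the honeypot fraction and $\varepsilon$ is the average net gain per unit of information. The estimate comes from two limiting dwell times, and a footnote leaves open whether an intermediate one does more harm.

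### B. Revisits in Attacker Engagement

Another footnote of [1] assumes that no system is visited twice. Yet intruders have good reasons to return to machines that they control. One might expect announced returns to cost the defender little, since she already knows what kind of system the attacker is returning to.

The information cap makes this expectation fail. Scheduled returns to a honeypot are income that the defender has not yet collected, and she forfeits it by ejecting the attacker. If she waits for it, he may enter another honeypot, which uses up more of the cap and creates new uncollected income. We find the asymptotic cost of this conflict.

### C. Contributions

All results assume independent system types, deterministic announced routes and $0<\varepsilon<1$.

1. Without revisits, (1) is the exact worst-case value, even if dwell times vary (Theorem 1).
2. We construct a route on which, for $\varepsilon=q\to0$, every policy earns at most $(1+o(1))\,q/\log_2\ln(1/q)$. Thus no constant multiple of (1) is a guarantee against revisits (Theorems 2 and 4).
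3. We give a policy for every route that matches this loss, including the leading constant. For $q\le1/2$, the two constructions determine the worst-case value up to an absolute constant (Theorems 3 and 4).
4. When $1/q$ is an integer, we find the exact worst-case value for a defender with full foresight. Against her, a single return is as damaging as any number of returns (Theorem 5).

### D. Related Work

The closest work is [1], whose rewards and order of play we keep. Bao and Musacchio [2] studied the choice between expelling an attacker and learning about him. Huang and Zhu [3] added network topology and engagement actions, replacing the information cap by discounting. Zaman et al. [4] consider a given attack sequence, but optimize honeypot deployment rather than ejection. We know of no earlier worst-case bound for the capped problem over routes with revisits.

Square-root recursions and repeated squaring also produce doubly logarithmic bounds in posted pricing [5] and batched bandits [6]. Our proofs use that arithmetic, but no result from those papers. Comparison with a player who has foresight comes from prophet inequalities [7]. We also use Wald's identity, the Snell envelope and the one-variable step of Harris's correlation inequality [8]. The coloring in Appendix D is the partition averaging familiar from the divisible case of the Manickam–Miklós–Singhi problem [9].

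## II. Problem Formulation

### A. Systems and Routes

There is an unlimited supply of systems, numbered in order of first visit. Let $B_i=1$ if system $i$ is a honeypot and $B_i=0$ otherwise. The $B_i$ are independent, with $\mathbb P(B_i=1)=q\in(0,1)$. Put $p=1-q$.

A *route* $R$ is a deterministic sequence of visits. Each visit goes to a new system or to a specified earlier one, and has a positive dwell time. The total duration is infinite, and only finitely many visits begin in any bounded interval. As in [1], the attacker does not observe the types.

Let $r_i$ be the time of the first visit to system $i$, and let $W_i(t)$ be the time spent there by time $t$. The total time spent in honeypots is

$$\Theta(t)=\sum_i W_i(t)B_i .$$

The routes analyzed in [1] are those with no revisits and a constant dwell time.

### B. Reward Function

In [1], information arrives at rate $v$ up to a cap $U^0$. Honeypots and normal systems contribute running rewards $C_H\le0$ and $C_N<0$. Assume $v+C_H>0$. We measure time in units of $U^0/v$ and utility in units of $U^0(v+C_H)/v$, and put $c=-C_N/(v+C_H)$.

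The cap is then $\Theta=1$. Ejection at a time $t$ with $\Theta(t)\le 1$ pays

$$Y(t)=\Theta(t)-c\,(t-\Theta(t))=q\varepsilon t+(1+c)M(t), \tag{2}$$

where

$$\varepsilon=1-\frac{pc}{q},\qquad M(t)=\sum_iW_i(t)(B_i-q).$$

We use (2) to define $Y(t)$ for all $t$. Throughout, we assume $0<\varepsilon<1$. Note that $\varepsilon=q$ exactly when $c=q$, and that $c\le1$ when $q\le1/2$.

### C. Defender Policies

The defender knows $R$, learns $B_i$ at time $r_i$, and may randomize. A *policy* is an almost surely finite stopping time $\tau$ for this information, with $\Theta(\tau)\le1$. The last condition loses nothing, since no reward is available beyond the cap. The value of a route is

$$\mathcal V(R)=\sup_\tau\mathbb E\,Y(\tau).$$

## III. Analysis and Results

We first express the reward through the visits that are still outstanding at ejection. We then treat routes without revisits, construct a damaging route, and give a policy for arbitrary routes.

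### A. The Backlog

**Lemma 1.** (Backlog Identity) *Let $\tau$ be a stopping time, let $K=\#\{i:r_i\le\tau\}$, and suppose $\mathbb EK<\infty$. Let $(w_i)$ be a bounded sequence of constants with $W_i(\tau)\le w_i$. Define the backlog*

$$D=\sum_{i\le K}\bigl(w_i-W_i(\tau)\bigr)(B_i-q).$$

*Then $\mathbb EM(\tau)=-\mathbb ED$, and so $\mathbb EY(\tau)=q\varepsilon\,\mathbb E\tau-(1+c)\,\mathbb ED$.*

*Proof:* The event $\{K\ge i\}=\{\tau\ge r_i\}$ is decided before $B_i$ is seen. Hence $M(\tau)+D=\sum_{i\le K}w_i(B_i-q)$ has mean zero. The sum and the expectation can be exchanged because $\mathbb EK<\infty$. ∎

### B. Routes Without Revisits

Theorem 1 settles the question left open in the footnote to Corollary 1 of [1].

**Theorem 1.** (No Revisits) *The infimum of $\mathcal V(R)$ over routes without revisits is $\min\{q,\varepsilon\}$. The infimum is the same if the dwell time must be constant.*

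*Proof:* Call a visit *short* if its dwell time is less than the residual $1-\Theta$ at its start. The defender waits through short visits. At the first other visit, she ejects at once if the system is normal, and at the cap if it is a honeypot.

Let $S$ be the total duration of the short visits that she waits through, and let $\Theta'\le1$ be the honeypot time in them. Whether a visit is short does not depend on its own type, so $q\,\mathbb ES=\mathbb E\Theta'$. In particular, the policy terminates almost surely. Its expected reward is

$$q\varepsilon\,\mathbb ES+q(1-\mathbb E\Theta')=\varepsilon\,\mathbb E\Theta'+q(1-\mathbb E\Theta')\ge\min\{q,\varepsilon\}.$$

Conversely, take a constant dwell time $T$. If $T\ge1/c$, no positive reward is possible when the first system is normal, so $\mathcal V\le q$. For any $T$, the cap forces $\mathbb EK<\infty$. Lemma 1 with $w_i=T$ gives $|\mathbb EM(\tau)|\le T$, and hence $q\,\mathbb E\tau\le1+T$. Therefore $\mathcal V\le\varepsilon(1+T)+(1+c)T$, which tends to $\varepsilon$ as $T\to0$. ∎

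### C. The Inverse-Square Route

For an integer $n\ge1$ and $b>0$, the route $R_{n,b}$ consists of rounds $i=1,2,\dots$. In round $i$ the attacker

- visits the new system $i$ for time $1/n$, and then
- for $s=1,\dots,i-1$, revisits system $i-s$ for time $b/(s(s+1))$.

**Theorem 2.** (Limit on Every Policy) *Let $q\le1/2$, and set*

$$L=\ln\frac4q,\qquad b=L^{-2},\qquad n=\left\lfloor\log_2\frac{L}{\ln\left(16L^2\max\{1,\varepsilon/q\}\right)}\right\rfloor .$$

*If $n\ge1$, then*

$$\mathcal V(R_{n,b})\le(1+c)\,q\left(\frac1n+\frac3L\right).$$

*Proof:* See Appendix A. ∎

*Remark 1.* Suppose the defender waits $s$ rounds after finding a honeypot. She still forfeits about $b/s$, and with probability about $sq$ she meets another honeypot. If that event costs her $f$, her best expected loss is about $\sqrt{bqf}$. The cap leaves room for only $n$ such square roots, which is too few to bring the loss below her average profit. Revisits take up at most a fraction $nb$ of each round, and this fraction vanishes as $q\to0$.

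### D. The Cascade Policy

Theorem 3 shows that the defender can achieve this square-root improvement on every route. Write $\log_2^+x=\max\{0,\log_2x\}$.

**Theorem 3.** (Guarantee on Every Route) *Let $q\le1/2$, $\mu>0$ and $\hat\mu=\min\{\mu,1\}$. Suppose that $\delta\in(0,1)$ satisfies*

$$\frac1\delta\ \ge\ \log_2^+\frac{\ln(1/q)}{\ln(2/\hat\mu)}+4\mu+8\ln\frac1\delta+7. \tag{3}$$

*Then every route $R$ satisfies*

$$\mathcal V(R)\ge(1-5\delta)\,\delta\,\min\{\mu\varepsilon,\;pq\}.$$

*Proof:* See Appendix B. ∎

*Remark 2.* The policy solves a short-horizon problem that ignores the cap, and adds a safety rule. The rule tracks the information promised by the honeypots found so far. After an initial allowance, each further increase past a random threshold starts a random deadline. The length of each deadline window is roughly the square of the previous one. After at most about $\log_2\ln(1/q)$ steps, survival is so unlikely that the defender can afford to eject immediately.

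## IV. Robustness Evaluation

### A. Equilibrium Concept

As in [1], the attacker leads and the defender responds optimally.

**Definition 1.** (Price of Revisits) The worst-case value and the price of revisits are

$$\mathcal V^*(q,\varepsilon)=\inf_R\mathcal V(R),\qquad \Pi(q)=\sup_{0<\varepsilon<1}\frac{\min\{q,\varepsilon\}}{\mathcal V^*(q,\varepsilon)} .$$

By Theorem 1, $\Pi$ compares two games that differ only in whether revisits are allowed.

### B. Equilibrium Analysis

Theorem 4 is our main result.

**Theorem 4.** (Worst-Case Value)

*(a) Let $\Lambda=\log_2\ln(1/q)$. As $q\to0$,*

$$\Pi(q)=\Lambda+O(\log\Lambda)\qquad\text{and}\qquad \mathcal V^*(q,q)=\frac{q}{\Lambda+O(\log\Lambda)} .$$

*(b) There are absolute constants $C_1,C_2>0$ such that, for all $q\le1/2$ and $0<\varepsilon<1$,*

$$C_1\min\Bigl\{\varepsilon,\frac q\ell\Bigr\}\le\mathcal V^*(q,\varepsilon)\le C_2\min\Bigl\{\varepsilon,\frac q\ell\Bigr\},\qquad \ell=\log_2\left(2+\frac{\ln(1/q)}{\ln(2+\varepsilon/q)}\right).$$

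*Proof:* See Appendix C. ∎

*Remark 3.* Part (b) shows where revisits matter. They cost only a constant factor if $\varepsilon\ge\sqrt q$, or if $\varepsilon\le q/\ell$. The loss is unbounded near $\varepsilon=q$, where the two terms of (1) meet.

### C. The Value of Foresight

Suppose that the defender knows all types at time zero. Her value is then

$$\mathcal V^{\mathrm f}(R)=\mathbb E\sup\{Y(t):\Theta(t)\le1\}\ \ge\ \mathcal V(R).$$

**Theorem 5.** (Defender with Foresight) *For every $q$,*

$$\inf_R\mathcal V^{\mathrm f}(R)\le\frac{q(1+c)\varepsilon}{\varepsilon+c}, \tag{4}$$

*and routes with a single return approach the right side. If $1/q$ is an integer, then equality holds in (4). In that case the largest ratio of $\min\{q,\varepsilon\}$ to this value, over all $\varepsilon$, is $2/(1+q)$.*

*Proof:* See Appendix D. ∎

*Remark 4.* The unbounded loss in Theorem 4 thus depends on the defender's uncertainty about systems not yet visited. It arises even though she knows the whole schedule and the type of every revisited system.

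## V. Numerical Example

The network simulated in [1] has honeypot fraction $q=1/5$. The table evaluates Theorems 1 and 5 at this fraction.

| $c$ | $\varepsilon$ | Worst case without revisits | Worst case with revisits and foresight |
|---|---|---|---|
| 0.100 | 0.6 | 0.200 | 0.189 |
| 0.150 | 0.4 | 0.200 | 0.167 |
| 0.200 | 0.2 | 0.200 | 0.120 |
| 0.225 | 0.1 | 0.100 | 0.075 |

The last column is also an upper bound on $\mathcal V^*$. At $c=0.2$, one return to the entry point removes 40% of the value in (1), whatever the defender does. Theorem 2, by contrast, is an asymptotic obstruction. With our constants it improves on the single return only for extremely small $q$.

## VI. Discussion of Results

The estimate of [1] is exact under that paper's assumptions whenever $\varepsilon>0$. It does not extend to announced routes with revisits, even up to a constant factor. The necessary correction is $(1+o(1))\log_2\ln(1/q)$, and this correction also suffices.

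We have not found $\mathcal V^*$ exactly for fixed $q$, nor the second-order term of $\Pi(q)$. We also do not know for which non-integer values of $1/q$ equality holds in (4). Our guarantees do not cover routes that are hidden or that react to system types.

## Appendix A: Proof of the Limit on Every Policy

Put $w=1/n+b$. Since $\sum_{s\ge1}1/(s(s+1))=1$, each system receives total time $w$, and each round lasts at most $w$. The choice of $n$ gives

$$n+1\le2^n\le L,\qquad (4/q)^{2^{-n}}\ge\frac{16}{b}\max\{1,\varepsilon/q\}. \tag{5}$$

Fix a policy $\tau$. It stops in round $K$, having seen $J=\sum_{i\le K}B_i$ honeypots. Let $i_j$ be the index of the $j$th honeypot. Completing the first visits to $n+1$ honeypots would exceed the cap, so $K\le i_{n+1}$ and $J\le n+1$. Wald's identity gives $q\,\mathbb EK=\mathbb EJ\le n+1$. Since $\tau\le wK$ and $w(n+1)\le4$,

$$q\varepsilon\,\mathbb E\tau\le\varepsilon w\,\mathbb EJ\le4\varepsilon\,\mathbb P(J\ge1). \tag{6}$$

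Let $z_i=w-W_i(\tau)$. Summing the remaining visits gives

$$b\le z_K\le w,\qquad \frac b{s+1}\le z_{K-s}\le\frac bs\quad(1\le s<K). \tag{7}$$

Let $F=\sum_{i\le K}z_iB_i$ be the forfeited honeypot time. By Lemma 1,

$$\mathbb EY(\tau)=q\varepsilon\,\mathbb E\tau-(1+c)\,\mathbb EF+(1+c)\,q\,\mathbb E\sum_{i\le K}z_i. \tag{8}$$

We show that the first two terms have a nonpositive sum. For $1\le j\le n+1$, define

$$f_j=\frac{bq}{4}\,(4/q)^{2^{\,j-n-1}}.$$

Then $f_{n+1}=b$ and $f_j=\frac12\sqrt{bqf_{j+1}}$. By (5), $f_1\ge4\max\{q,\varepsilon\}$. Hence $bq\le f_j\le b$ for all $j$.

Let $\mathcal F_j$ be generated by the defender's randomness and the types through index $i_j$. We claim that

$$\mathbb E[F\mid\mathcal F_j]\ge f_j\quad\text{on the event }\{J\ge j\}\in\mathcal F_j. \tag{9}$$

For $j=n+1$, this event implies $K=i_{n+1}$, so $F\ge z_K\ge b$.

Now let $j\le n$, assume (9) for $j+1$, and write $f=f_{j+1}$. Condition on $\mathcal F_j$, with $J\ge j$. Let $s\in\{0,1,\dots,\infty\}$ be the number of further systems that the policy lets the attacker enter if all of them are normal. With probability $p^s$ they are all normal, and then $F\ge b/(s+1)$ by (7). Otherwise $J\ge j+1$. Thus

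$$\mathbb E[F\mid\mathcal F_j]\ge p^s\frac b{s+1}+(1-p^s)f .$$

If $p^s\le1/2$, this is at least $f/2\ge\frac12\sqrt{bqf}$, because $f\ge bq$. If $p^s>1/2$, then $1-p^s\ge sqp^s\ge sq/2$. The right side is then at least

$$\frac12\left(\frac b{s+1}+(s+1)qf\right)-\frac{qf}2\ \ge\ \sqrt{bqf}-\frac{qf}2\ \ge\ \frac12\sqrt{bqf},$$

because $qf\le b$. This proves (9).

Taking $j=1$ and using (6) gives $\mathbb EF\ge4\varepsilon\,\mathbb P(J\ge1)\ge q\varepsilon\,\mathbb E\tau$. Finally, (7), Jensen's inequality and (5) give

$$\mathbb E\sum_{i\le K}z_i\le\frac1n+b\,(2+\ln\mathbb EK)\le\frac1n+\frac{2+\ln L+L}{L^2}\le\frac1n+\frac3L .$$

Substitution in (8) proves Theorem 2. ∎

## Appendix B: Derivation of the Cascade Policy

In this appendix, $n$ indexes systems. Define

$$\lambda_1=\hat\mu/4,\qquad\lambda_{j+1}=2\lambda_j^2,\qquad m=\min\{j\ge1:\lambda_j\le q/\delta\},$$

$$h=\delta\bigl(2\mu+1+4\ln(1/\delta)\bigr).$$

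Since $2\lambda_j=(\hat\mu/2)^{2^{j-1}}$, we have $m\le2+\log_2^+\bigl(\ln(1/q)/\ln(2/\hat\mu)\bigr)$. Condition (3) therefore gives

$$\delta\le\frac17,\qquad m\le\frac1\delta,\qquad\mu\le\frac1{4\delta},\qquad 2(h+\delta)+m(\delta+\delta^2)\le1. \tag{10}$$

### A. The Problem Without the Cap

Let $\bar t$ be the smaller of $\delta\mu/q$ and the first time at which some $W_i$ equals $\delta$. Let $1,\dots,I$ be the systems with $r_i<\bar t$, and put $w_i=W_i(\bar t)$ for all $i$. Then $w_i\le\delta$ and $q\sum_iw_i\le\delta\mu$.

We eject only at the times $t_n=r_n$ for $n\le I$, or at $t_{I+1}=\bar t$. Let $\mathcal H_n$ be generated by the defender's randomness and $B_1,\dots,B_{n\wedge I}$. A *stopping index* is a stopping time for $(\mathcal H_n)$. For $0\le k\le n\le I$, set

$$D_{k,n}=\sum_{i\le k}\bigl(w_i-W_i(t_n)\bigr)(B_i-q).$$

Put $D_n=D_{n,n}$, $D_{I+1}=0$ and $X_n=q\varepsilon t_n-(1+c)D_n$. By Lemma 1, $\mathbb EY(t_\nu)=\mathbb EX_\nu$ for every stopping index $\nu\in\{1,\dots,I+1\}$. Define

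$$G=\max_\nu\mathbb EX_\nu,\qquad g=\max_{n\le I}\mathbb E(D_n)_+ .$$

Fix $n\le I$, and consider stopping at $n$ if $D_n<0$ and at $I+1$ otherwise. Since $\mathbb ED_n=0$, this earns at least $(1+c)\mathbb E(D_n)_+$. Also $\mathbb E[D_n\mid B_n]=w_n(B_n-q)$, so Jensen's inequality gives $\mathbb E(D_n)_+\ge pqw_n$. Hence

$$G\ge(1+c)g,\qquad g\ge pq\max_nw_n. \tag{11}$$

Stopping at $I+1$ earns $q\varepsilon\bar t$. Either $\bar t=\delta\mu/q$ or some $w_n=\delta$, so

$$G\ge\delta\min\{\mu\varepsilon,pq\}. \tag{12}$$

We also need the following bound. For fixed $n\le I$ and stopping indices $0\le\alpha\le\beta\le n$,

$$\mathbb E\bigl[(D_{\beta,n}-D_{\alpha,n})_+\mid\mathcal H_\alpha\bigr]\le g. \tag{13}$$

Indeed, $k\mapsto D_{k,n}$ is a martingale with independent increments. By optional sampling, replacing $\beta$ by $n$ can only increase the left side. On $\{\alpha=k\}$ the result is $\mathbb E(D_n-D_{k,n})_+$, which is at most $\mathbb E(D_n)_+$ by Jensen's inequality.

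### B. The Safety Rule

Put $Z(k,n)=\sum_{k<i\le n}w_iB_i$. Draw $\xi_1,\dots,\xi_m$ uniformly from $(0,\delta^2]$. For $1\le j<m$, draw $U_j$ uniformly from $(0,\lambda_j]$. All draws are independent. In the definitions of $T_j$ and $N_j$ below, minima range over $n\le I$, and an empty minimum is $I+1$.

Define the *triggers*

$$T_{-1}=\min\{n:Z(0,n)\ge h\},\qquad T_0=\min\{n:Z(T_{-1},n)\ge h\},$$

$$T_j=\min\{n:Z(T_{j-1},n)\ge\xi_j\}\qquad(1\le j\le m).$$

Define a deterministic clock by $a_n=qw_n/\delta^2$ and $x_n=\sum_{i\le n}a_i$. It satisfies

$$x_I\le\frac\mu\delta\le\frac1{4\delta^2},\qquad a_n\le\frac q\delta<\lambda_j\quad(1\le j<m). \tag{14}$$

For $1\le j<m$, define the *deadline*

$$N_j=\min\{n:x_n\ge x_{T_j}+U_j\},$$

with $N_j=I+1$ if $T_j=I+1$. The safety rule is the stopping index

$$\sigma=\min\{N_1,\dots,N_{m-1},T_m\}.$$

Each trigger overshoots its threshold by at most $\delta$. So (10) gives

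$$\Theta(t_\sigma)\le Z(0,\sigma\wedge I)\le1. \tag{15}$$

### C. Probability Estimates

Let $\pi=\mathbb P(Z(0,I)\ge h)$. Since $e^x-1\le2x$ on $[0,1]$, we have $\mathbb Ee^{Z(0,I)/\delta}\le e^{2\mu}$. Markov's inequality for $e^{Z(0,I)/\delta}-1$ gives

$$\pi\le\frac{e^{2\mu}-1}{e^{2\mu+1}\delta^{-4}-1}\le\hat\mu\,\delta^4 . \tag{16}$$

We have $\mathbb P(T_{-1}\le I)=\pi$. Independence of the types also gives $\mathbb P(T_0\le I\mid\mathcal H_{T_{-1}})\le\pi$.

The two initial triggers serve to prove that, for fixed $n\le I$ and any stopping index $\alpha\le n$,

$$\mathbb E\bigl[(D_{\alpha,n})_+\mathbf 1\{T_0\le\alpha\}\bigr]\le2\pi g. \tag{17}$$

To see this, put $\alpha'=\alpha\wedge T_{-1}$. The integrand is at most

$$(D_{\alpha',n})_+\mathbf 1\{T_0\le I\}+(D_{\alpha,n}-D_{\alpha',n})_+\mathbf 1\{T_{-1}\le\alpha\}.$$

Condition the first term on $\mathcal H_{T_{-1}}$ and the second on $\mathcal H_{\alpha'}$. By (13), each has mean at most $\pi g$.

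Next, fix $1\le j\le m$ and $n\le I$. Given the earlier types and thresholds, the event $T_j=n$ requires that $B_n=1$ and that $\xi_j$ lie in a specified interval of length $w_n$. Hence

$$\mathbb P(T_j=n\mid B_1,\dots,B_{n-1},\xi_1,\dots,\xi_{j-1})\le a_n\mathbf 1\{T_{j-1}<n\}. \tag{18}$$

Let $\mathcal G_j$ be generated by $\xi_1,\dots,\xi_j$, by $T_j$, and by the types through index $T_j\wedge I$. Then (18) implies $\mathbb P(T_j=n\mid\mathcal G_{j-1})\le a_n$.

Define the *windows*

$$\Omega_0=\{n:T_0<n\le I\},\qquad\Omega_j=\{n:T_j<n\le I,\ x_{n-1}<x_{T_j}+\lambda_j\}\quad(1\le j<m).$$

For $1\le j<m$, the window $\Omega_j$ contains every $n$ with $T_j<n\le N_j\wedge I$. By (14), $\sum_{n\in\Omega_j}a_n\le2\lambda_j$. Averaging over $U_j$ gives, for $n\le I$,

$$\mathbb P(N_j=n\mid\text{all types and all }\xi_k)\le\frac{a_n}{\lambda_j}\mathbf 1\{n\in\Omega_j\}. \tag{19}$$

Let $E_0=\{T_0\le I\}$ and $E_j=E_{j-1}\cap\{T_j\in\Omega_{j-1}\}$ for $1\le j\le m$. Then $E_j\in\mathcal G_j$, and $E_j$ holds whenever $T_j\le\sigma\wedge I$. Put

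$$S_j=\mathbb E\Bigl[\mathbf 1_{E_{j-1}}\sum_{n\in\Omega_{j-1}}a_n\Bigr].$$

By (18), $\mathbb P(E_j)\le S_j$. By (14) and (16), $S_1\le\pi x_I\le\delta^2\lambda_1$. For $1\le j<m$ we have $S_{j+1}\le2\lambda_j\mathbb P(E_j)$. Induction yields

$$\mathbb P(E_j)\le S_j\le\delta^2\lambda_j\qquad(1\le j\le m). \tag{20}$$

### D. The Backlog at the Safety Stop

We claim that

$$\mathbb E(D_\sigma)_+\le4\delta g. \tag{21}$$

The event $\sigma=I+1$ contributes nothing. Two cases remain.

*Stopping at a deadline.* Fix $1\le j<m$. If $\sigma=N_j=n\le I$, then $E_{j-1}$ holds and $n\in\Omega_{j-1}$. For each $n$, put $\alpha=T_{j-1}\wedge n$ and use

$$(D_n)_+\le(D_n-D_{\alpha,n})_++(D_{\alpha,n})_+ .$$

The event $E_{j-1}\cap\{n\in\Omega_{j-1}\}$ belongs to $\mathcal H_\alpha$. By (19), (13) and (20), the first term contributes at most

$$\sum_n\frac{a_n}{\lambda_j}\,\mathbb E\bigl[\mathbf 1_{E_{j-1}}\mathbf 1\{n\in\Omega_{j-1}\}(D_n-D_{\alpha,n})_+\bigr]\le\frac{gS_j}{\lambda_j}\le\delta^2g .$$

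For the second term, (19), (18) and (14) give

$$\mathbb P(N_j=n\mid\mathcal G_{j-1})\le\frac{a_n}{\lambda_j}\sum_{k<n:\ x_{n-1}-x_k<\lambda_j}a_k\le2a_n .$$

The variable $(D_{\alpha,n})_+\mathbf 1\{T_{j-1}<n\}$ is $\mathcal G_{j-1}$-measurable, and $T_{j-1}<n$ implies $T_0\le\alpha$. By (17), the second term contributes at most $4x_I\pi g\le\delta^2g$.

*Stopping at the last trigger.* If $\sigma=T_m=n\le I$, then $E_m$ holds, and

$$(D_n)_+\le w_n+(D_{n-1,n})_+ .$$

By (11), (20) and $\lambda_m\le q/\delta$, the first term contributes at most

$$\frac g{pq}\,\delta^2\lambda_m\le2\delta g .$$

By (18), and (17) with $\alpha=n-1$, the second contributes at most $2x_I\pi g\le\delta^2g$.

The total is at most $2m\delta^2g+2\delta g\le4\delta g$, which proves (21).

### E. The Cost of the Safety Rule

Let $\nu$ attain $G$. By (15), ejection at $t_{\nu\wedge\sigma}$ is a policy. It remains to bound the future reward that it gives up.

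Define the Snell envelope by $\Gamma_{I+1}=X_{I+1}$ and

$$\Gamma_n=\max\{X_n,\mathbb E[\Gamma_{n+1}\mid\mathcal H_n]\}\qquad(1\le n\le I),$$

and put $\Gamma_0=\mathbb E\Gamma_1=G$. This is a nonnegative supermartingale. Each $X_n$ is a nonincreasing function of the types, so by backward induction each $\Gamma_n$ is too.

The martingale $Q_n=\mathbb P(Z(0,I)\ge h\mid\mathcal H_n)$ is nondecreasing in the types. Given $\mathcal H_n$, the variables $\Gamma_{n+1}$ and $Q_{n+1}$ are oppositely monotone functions of $B_{n+1}$, so their conditional covariance is nonpositive. Therefore $\Gamma_nQ_n$ is a supermartingale. Since $Q_\sigma=1$ on $\{\sigma\le I\}$,

$$\mathbb E\bigl[X_\nu\mathbf 1\{\sigma<\nu\}\bigr]\le\mathbb E\bigl[\Gamma_\sigma\mathbf 1\{\sigma\le I\}\bigr]\le\mathbb E[\Gamma_\sigma Q_\sigma]\le\pi G .$$

Also $-X_\sigma\le(1+c)(D_\sigma)_+$. By (21) and (11),

$$G-\mathbb EX_{\nu\wedge\sigma}=\mathbb E\bigl[(X_\nu-X_\sigma)\mathbf 1\{\sigma<\nu\}\bigr]\le\pi G+4\delta(1+c)g\le5\delta G .$$

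Together with (12), this proves Theorem 3. ∎

## Appendix C: Derivation of the Worst-Case Value

### A. The Price of Revisits

Take $\varepsilon=q$, so that $c=q$. In Theorem 2 we have $n=\Lambda-\log_2\Lambda+O(1)$. Hence

$$\Pi(q)\ge\frac q{\mathcal V^*(q,q)}\ge\frac n{(1+q)(1+3n/L)}=\Lambda-\log_2\Lambda-O(1).$$

For the converse, take $\mu=1$ and $1/\delta=\Lambda+9\ln\Lambda$. Condition (3) holds for all sufficiently small $q$. Theorem 3 then gives $\mathcal V^*\ge(1-5\delta)\,\delta p\min\{q,\varepsilon\}$ for every $\varepsilon$. Thus $\Pi(q)\le\Lambda+9\ln\Lambda+O(1)$, which proves part (a).

### B. All Cost Rates

Put $y=\ln(2+\varepsilon/q)$, and note that $\ell\ge1$.

For the lower bound, take $\delta=1/(200\ell)$ and $\mu=\min\{q/\varepsilon,25\ell\}$. Then $\ln(2/\hat\mu)=\ln(2\max\{1,\varepsilon/q\})\ge y/2$. The right side of (3) is therefore at most

$$(\ell+1)+100\ell+8\ln(200\ell)+7\le200\ell .$$

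Theorem 3 gives $\mathcal V^*\ge\frac12\min\{\varepsilon/8,\ q/(400\ell)\}$.

For the upper bound, Theorem 1 gives $\mathcal V^*\le\min\{q,\varepsilon\}$. This suffices when $\ell$ is below any fixed constant. Take $L$ and $n$ as in Theorem 2, and put $z=L/y$. Then $z\ge\max\{1,2^\ell-2\}$ and $L\ge z\ln2$. Consequently

$$2^{-n-1}\le\frac{y+\ln(16L^2)}L=\frac1z+O(L^{-1/2})=O(z^{-1/2}).$$

It follows that $n\ge\ell/2-O(1)$, so $n\ge\ell/4$ once $\ell$ exceeds an absolute constant. Since $n\le L$ and $c\le1$, Theorem 2 then gives $\mathcal V^*\le8q/n\le32q/\ell$. This proves part (b). ∎

## Appendix D: Derivation of the Value with Foresight

### A. A Single Return

Put $\kappa=\varepsilon/(\varepsilon+c)$, so that $\varepsilon(1-\kappa)=c\kappa$. The attacker stays at system 1 for time $\kappa$. He then divides a period of length $(1-\kappa)/q$ equally among $N$ new systems. Finally he returns to system 1 and stays there.

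Let $N\to\infty$. By Doob's maximal inequality, $\Theta$ converges, in expected supremum norm, to the path that grows at rate exactly $q$ during the middle period. The reward with foresight equals

$$\sup_t\bigl[\min\{\Theta(t),1\}-c\,(t-\Theta(t))\bigr],$$

which is $(1+c)$-Lipschitz in that norm. It therefore suffices to evaluate the limiting path.

If $B_1=0$, the reward falls to $-c\kappa$, recovers to zero, and then falls again. If $B_1=1$, it rises until the cap is reached at the end of the middle period, where it equals $(1+c)\kappa$. The limiting value is $q(1+c)\kappa$, which proves (4).

### B. Integer $1/q$

Let $q=1/k$, and fix any route. Give the systems independent uniform colors from $\{1,\dots,k\}$. Let $\Theta_j$ and $Y_j$ be the processes obtained when the honeypots are the systems of color $j$. Each pair $(\Theta_j,Y_j)$ has the law of $(\Theta,Y)$. Moreover,

$$\sum_j\Theta_j(t)=t,\qquad\sum_jY_j(t)=(1+c-kc)\,t=\varepsilon t .$$

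Let $t^*\le k$ be the first time at which some $\Theta_j$ equals 1. Stopping all $k$ copies at $t^*$ earns $\varepsilon t^*$ in total. Stopping a copy with $\Theta_j(t^*)=1$ at $t^*$, and all others at time zero, earns $1+c-ct^*$. So the sum of the $k$ rewards with foresight is at least

$$\max\{\varepsilon t^*,\,1+c-ct^*\}\ge\frac{(1+c)\varepsilon}{\varepsilon+c}.$$

Taking expectations and dividing by $k$ proves equality in (4).

For $c\le q$, the ratio of $\min\{q,\varepsilon\}$ to this value is $1+\frac{c(1-\varepsilon)}{(1+c)\varepsilon}$, which increases with $c$. For $c\ge q$ it is $\frac1q\bigl(1-\frac{pc}{q(1+c)}\bigr)$, which decreases with $c$. The maximum is attained at $c=q$ and equals $2/(1+q)$. ∎
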